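# Sharp Finite-Sample Revisit Bounds for KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For KL-regularized reinforcement learning with a generative model, Liu (2026a) bounded the asymptotic risk of the plug-in estimator by a revisit moment, which measures how often the optimal policy returns to noisy transitions. That paper conjectures a finite-sample version of the bound. In this work, we determine how far such a bound can go. Let $H$ be the horizon, $\beta$ the temperature and $N$ the number of samples per state-action pair. For the plug-in estimator the conjecture is false: its risk can stay at the worst-case rate $\sqrt{H^3/N}$ until $N\approx H^3/\beta^2$. This threshold is sharp, and penalizing each pair by a function of its variance does not remove the failure. Every estimator must also pay $H^2/N$ until $N\approx H^2/\beta$. Up to this additive term and logarithmic factors, the best bound is an explicit functional of the Green function of the optimal trajectory. We give an estimator that attains it on every MDP, and a matching lower bound over every Markov reward process.

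## 1 Introduction

KL-regularized reinforcement learning (RL) maximizes discounted reward minus $\beta$ times the divergence from a reference policy. With $N$ simulated transitions per state-action pair, its worst-case risk is $\min\{\sqrt{H^3/N},H^3/(\beta N)\}$ up to logarithms once $N\gtrsim H$, and the plug-in estimator attains this rate (Liu, 2026a). The same paper shows that many instances are much easier. For a fixed MDP and $N\to\infty$, the risk is $O(\bar R/(\beta N))$, where the *revisit moment* $\bar R$ weights the variance at each pair by its squared number of visits. Liu (2026a) conjectures that this moment also controls the risk at finite $N$.

However, the asymptotic argument expands around the optimal trajectory law. The suboptimality of a policy is $\beta$ times a divergence between trajectory laws, so a loss much larger than $\beta$ is outside the reach of this expansion. A learner with such a loss may keep returning to a pair whose samples happened to be favourable, even if the optimal policy never would.

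In this work, we settle the conjecture up to logarithmic factors (Table 1). A three-state MDP refutes it for the plug-in estimator, and a second example covers every variance-based penalty (Theorem 3). A different estimator satisfies it, up to an additive term that cannot be removed. This estimator attains a stronger bound $\Gamma_N$ (Theorem 1).

We also show that $\Gamma_N$ cannot be improved for any law of the optimal trajectory. From *every* Markov reward process we build MDPs whose trajectories follow that process, and on which all estimators lose $\Gamma_N$, up to the same factors and additive term (Theorem 2).

**Table 1.** Bounds on the loss, up to logarithmic factors. Here $\varepsilon_N=\min\{H^2/N,H^4/(\beta N^2)\}$ and $\Gamma_N\le\bar R/(\beta N)$.

| Reference | Estimator | Range | Upper bound | Lower bound |
|---|---|---|---|---|
| Liu (2026a) | plug-in | $N\gtrsim H$ | $\min\{\sqrt{H^3/N},H^3/(\beta N)\}$ | same, in the worst case |
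| Liu (2026a) | plug-in | $N\to\infty$ | $\mathcal C/N$, with $\mathcal C\lesssim\bar R/\beta$ | $\mathcal C/N$, locally |
| **This paper** | plug-in | $N\gtrsim H^3/\beta^2$ | $\bar R/(\beta N)+\varepsilon_N$ | the bound fails for smaller $N$ |
| **This paper** | new | all $N$ | $\Gamma_N+\varepsilon_N$ | $\Gamma_N-\varepsilon_N$, over every chain |

## 2 Preliminaries

An MDP has a finite state space $\mathcal S$, a set $\mathcal Z$ of $K$ state-action pairs, a kernel $P$, known rewards in $[0,1]$ and a discount $\gamma\in[1/2,1)$. We put $H=1/(1-\gamma)$. The reference policy $\pi_{\rm ref}$ has full support, and throughout $0<\beta\le H$.

Trajectories $z_0,\dots,z_\tau$ are killed with probability $1-\gamma$ at each step. Let $d^\pi_\rho(z)$ be the expected number of visits to $z$ under $\pi$ from the initial distribution $\rho$. The divergence between two trajectory laws is
$$D_\rho(\pi\|\mu)=\mathbb E^\pi_\rho\sum_{t\le\tau}\mathrm{KL}(\pi\|\mu)(s_t).$$
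The value of $\pi$ is $V^\pi(\rho)=\langle d^\pi_\rho,r\rangle-\beta D_\rho(\pi\|\pi_{\rm ref})$. The optimal policy $\pi^*$ has value $V^*\in[0,H]$, and
$$\mathrm{SubOpt}_\rho(\pi):=V^*(\rho)-V^\pi(\rho)=\beta D_\rho(\pi\|\pi^*).\tag{1}$$
This identity holds for arbitrary real rewards (Nachum et al., 2017; Mei et al., 2020).

An estimator sees $N$ independent transitions from each pair and returns a stationary policy $\widehat\pi$. Its *risk* is $\mathbb E\,\mathrm{SubOpt}_\rho(\widehat\pi)$. The plug-in estimator returns the optimal policy for the empirical kernel $\widehat P$. We write
$$\sigma_z^2=\mathrm{Var}_{P(\cdot|z)}V^*,\qquad\psi(x)=\min\{x,x^2/\beta\},\qquad\varepsilon_N=\psi(H^2/N),\qquad\iota=\log(2KHN).$$
The letters $c,C$ denote positive absolute constants. Products of vectors are entrywise.

Let $P_\pi$ be the transition matrix of $\pi$ on pairs. For extra killing rates $u\in[0,\infty)^{\mathcal Z}$, the *Green function* and its diagonal are
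$$G^{\pi,u}=(I+\operatorname{diag}u-\gamma P_\pi)^{-1},\qquad g^{\pi,u}_z=G^{\pi,u}_{zz}.$$
A superscript $*$ stands for $\pi^*$. The revisit moments are
$$R(\rho)=\langle d^*_\rho,\sigma^2g^{*,0}\rangle,\qquad\bar R=\max_sR(s).$$
Our complexity measure is
$$\Gamma_N(\rho)=\inf_{u\ge0}\ \sum_zd^*_\rho(z)\Big(\beta u_z+\frac{\sigma_z^2}{\beta N}\,g^{*,u}_z\Big).\tag{2}$$
Taking $u=0$ gives $\Gamma_N(\rho)\le R(\rho)/(\beta N)$.

*Remark 1.* Liu (2026a) uses $\max_s\sum_z\sigma_z^2\mathbb E_s[n_z^2]$, where $n_z$ is the discounted number of visits to $z$ by the unkilled optimal trajectory. We have $\mathbb E_s[n_z^2]=(2g_z^{*,0}-1)\sum_t\gamma^{2t}\Pr_s(z_t=z)$. Replacing $\gamma^{2t}$ by $\gamma^t$ increases such a maximum by a factor at most $2$ (Lemma A.6 there). So this moment is within a factor $2$ of $\bar R$.

## 3 Main results

### 3.1 The optimal bound

**Theorem 1 (upper bound).** There is an estimator such that, for every MDP, every $\rho$ and every $N\ge1$,
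$$\mathbb E\,\mathrm{SubOpt}_\rho(\widehat\pi)\le C\iota^8\big(\Gamma_N(\rho)+\varepsilon_N\big).$$

The estimator does not use $\rho$. It simulates trajectories from its samples and solves $O(\iota)$ regularized planning problems.

**Corollary 1 (revisit bound).** Its risk is at most
$$C\iota^8\Big(\min\Big\{\frac{R(\rho)}{\beta N},\sqrt{\frac{H^3}N}\Big\}+\varepsilon_N\Big).$$
If $\beta\le1$ and no pair with $\sigma_z>0$ can be visited twice, then $N=\widetilde O(H^3/(\epsilon\max\{\epsilon,H\beta\}))$ suffices for risk $\epsilon\le H$.

**Theorem 2 (lower bounds).**

(a) Let $M$ be any Markov reward process, that is, an MDP with one action per state. Fix $\rho$ and $N\ge C\iota H$, and let $\Gamma$ be the value of $\Gamma_N(\rho)$ for $M$. There is a finite family of two-action MDPs on $\mathcal S\times\{\pm1\}$, with common rewards, reference policy and initial distribution, such that:

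1. in every member and under every policy, the law of the $\mathcal S$-valued trajectory is within KL divergence $H/N$ of that of $M$;
2. every member has $\Gamma_N\le C(\Gamma+\varepsilon_N)$;
3. every estimator has risk at least $c\,\Gamma/\iota^3-C\varepsilon_N$ on some member.

(b) Let $\beta\le1/2$ and $H\le N\le cH^2/(\beta\log H)$. There are two three-state MDPs with $\bar R/(\beta N)\le C\beta$ such that every estimator has risk at least $cH^2/N$ on one of them.

By Theorem 1, the minimax risk of the family in (a) is $\Gamma$, up to logarithms and $\varepsilon_N$. In (b), $\varepsilon_N=H^2/N$ can be arbitrarily larger than $\beta$. So no estimator satisfies the revisit bound without an additive term.

### 3.2 The plug-in estimator and variance penalties

A *variance-penalized* estimator returns the optimal policy for the kernel $\widehat P$ and the rewards $r_z-\phi(\sigma_z)$. It is given the true $\sigma_z$. The real function $\phi$ is arbitrary and may depend on $K,H,N,\beta$.

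**Theorem 3 (counterexamples).** Let $\beta\le1/2$, $H\ge C$ and $CH\le N\le cH^3/(\beta\log H)^2$.

(a) On a three-state MDP with $\bar R/(\beta N)\le C\beta$, the plug-in estimator has risk at least $c\sqrt{H^3/N}$.

(b) On one MDP with $\bar R/(\beta N)\le C\beta+H^2/(\beta N)$, every variance-penalized estimator has risk at least $c\sqrt{H^3/N}$.

At $N\asymp H^2/\beta$, the risk in (a) exceeds $\bar R/(\beta N)+\varepsilon_N$ by a factor of order $\sqrt{H/\beta}$. At $N\asymp H^2/\beta^2$, the factor in (b) is of order $\sqrt H$. The upper limit on $N$ is sharp up to logarithms.

**Proposition 1.** If $N\ge C\iota H^3/\beta^2$, the plug-in estimator has risk at most $C\iota R(\rho)/(\beta N)+C\iota^2\varepsilon_N$ on every MDP.

## 4 Proof ideas

The appendix contains the full proofs. Up to a loss of order $\varepsilon_N$, sampling errors act as independent perturbations of the rewards, with variances $\sigma_z^2/N$. Put $v=\sigma^2/(\beta^2N)$.

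**How much to penalize.** On a loop, the same error is collected at every visit, and a safe penalty is a full standard error. On a path, errors cancel, and that penalty is too large. The right size is $\beta u_z$, where $u=vg^{\pi,u}$. Such a penalty protects against every policy, at the price of its divergence from $\pi$ (Lemma B.1). To prove this we reveal the samples one at a time and show that the entries of the Green function are supermartingales.

**Penalties from the wrong policy.** The learner does not know $\pi^*$. However, a penalty computed from another policy $\pi$ costs $\pi^*$ only about $\Gamma_N+\beta D(\pi^*\|\pi)$ (Lemma A.5). We make the coefficient of the second term small and alternate penalty computations with proximal steps. Then $\beta D(\pi^*\|\pi)$ contracts geometrically to the level $\Gamma_N$.

**Lower bound.** We take two copies of the process, perturb them in opposite random directions, and let the agent choose a copy at each step. The reference policy switches copies at a prescribed rate. The noise at a state matters most when the time between switches matches the time over which that state is revisited. Lemma C.1 finds rates that capture a $1/\log^2H$ fraction of $\Gamma_N$. An agent who knows the perturbation gains this amount, and a convexity argument shows that a learner gains only a fraction of it.

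## 5 An example

Consider a cycle of $L\le H$ states with reward $1$. From each, the process moves to an absorbing zero-reward state with probability $1/H$, and otherwise advances. On the cycle $\sigma^2\asymp H$, and a constant killing rate $u$ gives
$$g^u=\frac{1}{(1+u)\big(1-(\gamma^2/(1+u))^L\big)}\asymp\frac1{1+u}\max\Big\{1,\frac1{L(u+1/H)}\Big\}.$$
Solving $u=vg^u$ and using Lemma A.6(iii), we obtain
$$\Gamma_N\asymp H\,\psi\big(\sqrt{H/N}\big)+\psi\big(\sqrt{H^3/(LN)}\big).$$
For $L=1$ this is the worst-case rate, and for $L\asymp H$ it is the rate without revisits. In between, the exponent of $N$ alternates between $-1/2$ and $-1$. It changes at $N\asymp H/\beta^2$, $HL/\beta^2$ and $H^3/(L\beta^2)$. In the third of these four regimes, $\Gamma_N$ is below both terms of the minimum in Corollary 1.

## 6 Related work

**Regularized MDPs.** The closest work is Liu (2026a), whose worst-case bound controls our pilot estimate. For offline data, Liu (2026b) analyzes Bernstein penalties and shows that the plug-in estimator can fail when many actions are rarely observed. In Theorem 3 every pair has $N$ samples, and the benchmark depends on the instance. Our proximal step is a form of policy mirror descent (Geist et al., 2019; Lan, 2023). We also use the total-variance method of Azar et al. (2013) and the decoupling argument of Agarwal et al. (2020).

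**Instance-dependent bounds.** Khamaru et al. (2021) study local minimax estimation of optimal values. For unregularized offline RL, Yin and Wang (2021) bound the loss by an occupancy-weighted sum of standard errors, which corresponds to $u=\sigma/(\beta\sqrt N)$ in (2). We borrow from these works the device of tilting a kernel along the value function.

**Leverage scores.** The numbers $g_z^{\pi,u}$ are non-reversible analogues of effective resistances (Spielman and Srivastava, 2011) and ridge leverage scores (Alaoui and Mahoney, 2015). Following a resolvent through rank-one updates is an idea of Batson et al. (2012). Their argument uses symmetry, while Lemma B.1 uses entrywise positivity.

## 7 Discussion

### 7.1 Limitations

Theorem 2(a) concerns families built over a given chain, and these families depend on $N$. It does not make $\Gamma_N$ the local minimax risk of every controlled MDP: an MDP with no choices has zero risk. The term $\varepsilon_N$ is shown to be necessary only in the range of Theorem 2(b). Theorem 3(b) treats penalties based on the true variances. Our bounds hold in expectation, and we have not optimized the logarithms.

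### 7.2 Conclusion

Revisit moments control the finite-sample difficulty of KL-regularized RL, and $\Gamma_N$ is their sharp form. The plug-in estimator is guaranteed to benefit from them only after about $H^3/\beta^2$ samples per pair. A natural next question is whether the asymptotically optimal sample allocation of Liu (2026a) has a similar finite-sample form.

## A Preliminaries

**Notation.** We omit $\rho$ when it is fixed. The norm $\|\cdot\|$ is the sup norm, and $\lesssim$ hides absolute constants. For a function $h$ on states, $\operatorname{sd}h=\sqrt{\mathrm{Var}_Ph}$ is a function on pairs. For $f$ on pairs, $\pi f$ is its average over actions. Functions on states are also viewed as functions on pairs. We put
$$|f|_\pi=\big\|G^{\pi,0}|f|\big\|,\qquad\Delta_\pi=\max_s\mathrm{SubOpt}_s(\pi).$$
A function $f\ge0$ on states has $|f|_\pi\le2\max_s\langle d^\pi_s,f\rangle$. Since $\beta\le H$, we have $\varepsilon_N\ge N^{-2}$. Also $\psi(tx)\le t^2\psi(x)$ for $t\ge1$.

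We use the Gibbs identity, the Donsker–Varadhan inequality and a Taylor bound. For all policies $\mu,\pi$,
$$V^*=\mu(r+\gamma PV^*)-\beta\mathrm{KL}(\mu\|\pi_{\rm ref})+\beta\mathrm{KL}(\mu\|\pi^*),\tag{3}$$
$$\langle d^\mu,f\rangle\le D(\mu\|\pi)+\log\mathbb E^\pi e^{\sum_{t\le\tau}f(z_t)},\tag{4}$$
$$(1+x)^{\pm p}\le1\pm px+3p^2x^2\qquad(p\ge2,\ |x|\le1/(2p)).\tag{5}$$

Fix $\pi$. Call a real vector $w$ *admissible* if $G^w=G^{\pi,w}$ exists and is entrywise nonnegative. Every $w\ge0$ is admissible.

**Lemma A.1 (paths).** For admissible $w$, we have $1+w>0$, and $G^w_{xy}$ is the sum over paths $x=z_0,\dots,z_t=y$ of
$$\prod_{i\le t}(1+w_{z_i})^{-1}\prod_{i<t}\gamma P_\pi(z_i,z_{i+1}).$$
Moreover:

(i) $G^w_{xz}G^w_{zy}\le g^w_zG^w_{xy}$. Both $G^w$ and $G^w_{zy}/g^w_z$ are nonincreasing in $w$.

(ii) For $u\ge0$: $G^u(u+1/H)=\mathbf 1$, $G^u_{xz}\le g^u_z$, and $1/(1+u_z)\le g^u_z\le\min\{H,1/u_z\}$.

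(iii) For $u,w\ge0$: $g^u_z\le(1+(G^uw)_z)\,g^{u+w}_z$.

(iv) The *$u$-killed chain* continues from $y$ with probability $\gamma/(1+u_y)$. Started at $z$, its number of visits to $z$ is geometric with mean $(1+u_z)g^u_z$.

*Proof.* The diagonal of $(I+\operatorname{diag}w)G^w=I+\gamma P_\pi G^w$ gives $1+w>0$. Iterating this equation bounds the partial path sums by $G^w$. So the path series converges, and its sum is the inverse.

For (i), $G_{xz}G_{zy}/g_z$ is the weight of the paths from $x$ to $y$ that visit $z$. The ratio $G_{zy}/g_z$ is the weight of the paths from $z$ to $y$ that do not return to $z$, with the first factor omitted.

For (ii), apply $I+\operatorname{diag}u-\gamma P_\pi$ to $\mathbf 1$, and note that $G_{xz}/g_z$ is a hitting probability. Part (iii) follows from (ii) and the resolvent identity $G^u-G^{u+w}=G^u\operatorname{diag}(w)G^{u+w}$. Part (iv) is the Markov property. ∎

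**Lemma A.2 (one-sided total variance).** If $h\le\pi(f+\gamma Ph)$, then
$$|(\operatorname{sd}h)^2|_\pi\le2(\|h\|+|f|_\pi)^2,\qquad|\operatorname{sd}h|_\pi\le\sqrt{2H}(\|h\|+|f|_\pi).$$
In particular, $|\sigma^2|_\pi\lesssim(H+\Delta_\pi)^2$ and $|\sigma|_\pi\lesssim\sqrt H(H+\Delta_\pi)$.

*Proof.* Let $a=\|h\|$. On $[-a,a]$, the function $\varphi(x)=(x+a)^2$ is increasing, convex and $4a$-Lipschitz. Hence
$$\varphi(h)\le\gamma\pi\varphi(Ph)+(1-\gamma)a^2+4a\,\pi|f|.$$
Substitute $\varphi(Ph)=P\varphi(h)-(\operatorname{sd}h)^2$ and sum along trajectories. This gives $\gamma\langle d^\pi_s,(\operatorname{sd}h)^2\rangle\le a^2+4a|f|_\pi$. Starting from a pair adds at most $a^2$, which proves the first bound. The second is Cauchy–Schwarz.

For the last claim, (3) allows $h=-V^*$ and $f=\beta\mathrm{KL}(\pi\|\pi_{\rm ref})$, and $\beta D_s(\pi\|\pi_{\rm ref})\le H+\Delta_\pi$. ∎

**Lemma A.3 (change of policy).** If $|e|_\pi,|e|_\mu\le x$, then
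$$|\langle d^\pi-d^\mu,e\rangle|\le\tfrac\beta8D(\pi\|\mu)+16\psi(x).$$

*Proof.* The left side is at most $2x$. By the Markov property, $\sum_{t\le\tau}e(z_t)$ has second moment at most $2x^2$ under both laws. Cauchy–Schwarz and the bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2\le\mathrm{KL}(\mathbb P\|\mathbb Q)$ therefore bound the left side also by $x\sqrt{8D}\le\beta D/8+16x^2/\beta$. ∎

**Lemma A.4.** Let $\nu,\nu'$ be positive integer random variables, with $\nu'$ geometric. If their KL divergence in either order is at most $1/8$, then $\mathbb E\nu'\le8\mathbb E\nu$.

*Proof.* The inequalities of Markov and Pinsker give $\Pr(\nu'>4\mathbb E\nu)\le1/2$. A geometric variable has $\Pr(\nu'>t)\ge1-t/\mathbb E\nu'$. ∎

For $v\ge0$ define $\Phi(v)=\inf_{w\ge0}\langle d^*,w+vg^{*,w}\rangle$. Then $\Gamma_N=\beta\Phi(\sigma^2/(\beta^2N))$.

**Lemma A.5 (comparison).** Let $\pi$ have full support and let $u\ge0$. If $u_z\le4v_zg^{\pi,u}_z$ for all $z$ in a set $B$, then
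$$\sum_{z\in B}d^*(z)u_z\le64\big(\Phi(v)+D(\pi^*\|\pi)\big).$$

*Proof.* Fix $w\ge0$. Put $G=G^{*,u}$ and $k=\gamma P\,\mathrm{KL}(\pi^*\|\pi)$. By the chain rule, $(Gk)_z$ is the divergence between the $u$-killed chains of $\pi^*$ and $\pi$ started at $z$.

If $(G(w+8k))_z<1$, Lemmas A.4 and A.1 give $g^{\pi,u}_z\le8g^{*,u}_z\le16g^{*,w}_z$. So every $z\in B$ satisfies
$$u_z\le64v_zg^{*,w}_z+u_z(G(w+8k))_z.$$
The identity $G^{*,0}\operatorname{diag}(u)G=G^{*,0}-G$ shows that $d^{*\top}\operatorname{diag}(u)G\le d^{*\top}$. Sum the display against $d^*$, use $\langle d^*,k\rangle\le D(\pi^*\|\pi)$, and minimize over $w$. ∎

**Lemma A.6 (properties of $\Phi$).**

(i) $\Phi$ is monotone and subadditive, and $\Phi(tv)\le t\Phi(v)$ for $t\ge1$.

(ii) $\beta\Phi(f^2/\beta^2)\le2\psi(|f|_{\pi^*})$.

(iii) The equation $u=vg^{*,u}$ has a solution $u\ge0$. Every such solution satisfies $u\le\sqrt v$ and $\Phi(v)/2\le\langle d^*,u\rangle\le64\Phi(v)$.

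*Proof.* For subadditivity, add the two killing vectors. The rest of (i) is immediate. For (ii), take $w=|f|/\beta$, or take $w=0$ and use $|f_z|g_z^{*,0}\le|f|_{\pi^*}$. For (iii), apply Brouwer's theorem on the box $[0,Hv]$. The three bounds follow from $g\le1/u$, from the choice $w=u$, and from Lemma A.5. ∎

## B Proof of Theorem 1

### B.1 A concentration inequality

**Lemma B.1.** Fix $\pi$, $\rho$ and $p\ge2$. Let $x_z=\sum_{i\le n}X_{z,i}$, where the $X_{z,i}$ are independent, centred, identically distributed for each $z$, and bounded in absolute value by $\varrho$. Suppose that
$$u_z\ge16p(\mathrm{Var}\,x_z+p\varrho^2)\,g^{\pi,u}_z\qquad\text{for all }z.$$
Let $Z=\mathbb E^\pi_\rho\exp\sum_{t\le\tau}(x-2u)(z_t)$, the expectation being over the trajectory only. Then $\mathbb E[Z\mathbf 1_{\mathcal E}]\le1$ for an event $\mathcal E$ of probability at least $1-K2^{-p}$.

*Proof.* Start with $w=u$ and reveal the $X_{z,i}$ one at a time. When $X=X_{z,i}$ is revealed, add $\delta=u_z/n-X$ to $w_z$. Stop if some $g^w_y$ exceeds $2g^u_y$.

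Consider a step before stopping, with $w$ admissible, and let $a=g^w_z\le2g^u_z$. From $1\ge u_zg^u_z\ge16p^2\varrho^2(g^u_z)^2$ we get $|X|a\le1/(2p)$. In particular $1+\delta a>0$. By (5),
$$\mathbb E(1+\delta a)^{-p}\le\frac{1+3p^2a^2\,\mathrm{Var}\,x_z/n}{1+pau_z/n}\le1.$$
By the Sherman–Morrison formula, the step multiplies each nonzero entry $G^w_{yy'}$ by
$$1-t+\frac{t}{1+\delta a},\qquad t=\frac{G^w_{yz}G^w_{zy'}}{aG^w_{yy'}}.$$
Lemma A.1(i) shows that $t\in[0,1]$ and that zero entries stay zero. So $w$ stays admissible. By convexity, the $p$-th power of each stopped entry is a supermartingale. By Jensen's inequality, so is the entry itself.

Let $\mathcal E$ be the event that we never stop. The maximal inequality gives $\Pr(\mathcal E^c)\le K2^{-p}$. On $\mathcal E$ the final vector is $w=2u-x$. The path expansion and $1+w\le e^w$ then give $Z\le(1-\gamma)\nu^\top G^w\mathbf 1$, where $\nu$ is the law of $z_0$. The stopped right side is nonnegative and has mean at most $(1-\gamma)\nu^\top G^u\mathbf 1\le1$. ∎

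### B.2 The estimator

Let $p=C_1\iota$, $J=\lceil\log_2H\rceil$, $m=2\lceil p\rceil$ and $\lambda=\beta/(256(J+1))$. Split the samples into $2+m(J+1)$ batches of $n$ samples per pair, with $n$ as large as possible.

If $n<C_2Hp$, return $\pi_{\rm ref}$. In this case $N\lesssim H\iota^3$, so the loss is at most $H\lesssim\iota^6\varepsilon_N$. Otherwise $\alpha:=\sqrt{Hp/n}$ is below any prescribed constant when $C_2$ is large, and we proceed as follows.

1. Let $V_0$ be the plug-in optimal value from the first batch. Let $\widehat\sigma_z$ be the sample standard deviation of $V_0(s')$ at $z$ in the second batch. Put
$$\omega=(\widehat\sigma+3H\sqrt{p/n})/\sqrt n,\qquad v=16p\,\omega^2/\lambda^2.$$
2. Start from $\pi=\pi_{\rm ref}$ and run $m$ rounds of the next two steps.
   - *Penalty.* Set $u=\min\{v,\sqrt v\}$. Repeat $J$ times: compute an estimate $\widehat g$ of $g^{\pi,u}$ from a fresh batch, and double each $u_z$ with $u_z<2v_z\widehat g_z$. Then set $b=2\lambda u$.
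   - *Proximal step.* With the kernel $\widehat P$ of a fresh batch, solve
   $$W=\max_\mu\big\{\mu(r-b+\gamma\widehat PW)-\beta\mathrm{KL}(\mu\|\pi_{\rm ref})-\beta\mathrm{KL}(\mu\|\pi)\big\}.$$
   Replace $\pi$ by the maximizer $\pi^+$, which has full support.
3. Return $\pi$ if $\beta\mathrm{KL}(\pi\|\pi_{\rm ref})\le2H$ at all states. Otherwise return $\pi_{\rm ref}$.

Step 3 ensures that the loss never exceeds $3H^2$.

To compute $\widehat g_z$, simulate $\lceil Cp\rceil$ $u$-killed trajectories from $z$, reading unused transitions from the batch. Divide the average number of visits to $z$ by $1+u_z$. If the batch runs out, return any value. The batch is reused for each $z$. The visit counts are geometric, and the lengths are dominated by geometric variables of mean $H$. So Chernoff bounds give $g_z^{\pi,u}/2\le\widehat g_z\le2g_z^{\pi,u}$ except with probability $3e^{-p}$.

Each probabilistic statement in this appendix fails with conditional probability at most $(2KHN)^C2^{-p}$, given that the earlier ones hold. We choose $C_1$ so that the total is at most $(HN)^{-2}$. Until the final step we work on the event that all of them hold.

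**Lemma B.2 (penalty).** In every round, the final $u$ satisfies $vg^{\pi,u}\le u\le4\sqrt v$, and
$$\langle d^*,b\rangle\le\tfrac\beta2\big(\Phi(v)+D(\pi^*\|\pi)\big).$$

*Proof.* If $u_z$ is left unchanged at some stage, then $u_z\ge v_zg_z^{\pi,u}$, and monotonicity preserves this. If it is always doubled, then finally $u_z\ge Hv_z$ or $u_z\ge\sqrt{v_z}$. Either suffices by Lemma A.1(ii).

A coordinate is doubled only if $u_z<4v_zg_z^{\pi,u}\le4v_z/u_z$, which gives $u\le4\sqrt v$. The initial vector satisfies $u\le2v/(1+u)\le2vg^{\pi,u}$. So Lemma A.5 bounds the cost of the initial vector and of each of the $J$ increments. ∎

### B.3 Decoupling and the pilot estimate

**Lemma B.3.** Let $W$ be the fixed point of a sup-norm contraction whose $s$-th coordinate depends only on the samples at $s$ in one batch. Suppose that $\|W\|\le CH^2$ always. For a fixed $V\in[0,H]^{\mathcal S}$, with probability at least $1-O(KH^2n)e^{-p}$,
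$$|(\widehat P-P)(W-V)|\lesssim\sqrt{p/n}\,\operatorname{sd}(W-V)+(\|W-V\|+1)p/n.$$

*Proof.* Replace the $s$-th coordinate of the map by a constant $t$. The new fixed point $W_{s,t}$ is independent of the samples at $s$, and contraction gives $\|W_{s,t}-W\|\le|t-W(s)|$. Apply Bernstein's inequality to $W_{s,t}-V$ at the pairs of $s$, for all $t$ in a grid of mesh $1/n$. Then take the grid point nearest to $W(s)$. ∎

Let $h_0=V_0-V^*$. Theorem 1 of Liu (2026a) states that, for $n\ge CHp$ and with probability at least $1-4K(n+1)e^{-p}$, the plug-in estimator has $Q$-error and suboptimality at most $C\sqrt{H^3p/n}$ in sup norm. Hence $\|h_0\|\lesssim\alpha H$.

Put $e_0=\gamma(\widehat P-P)V_0$ for the first batch, and let $\mu$ be any policy. Lemma B.3 with $V=0$ and Lemma A.2 give
$$|e_0|_\mu\lesssim\alpha(H+\Delta_\mu)+\alpha|\operatorname{sd}h_0|_\mu/\sqrt H.$$
By (3), $h_0\ge\mu(e_0+\gamma Ph_0)-\beta\mathrm{KL}(\mu\|\pi^*)$. Apply Lemma A.2 to $-h_0$ and absorb the last term of the display. This gives
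$$|\operatorname{sd}h_0|_\mu\lesssim\sqrt H(\alpha H+\Delta_\mu)\qquad\text{for all }\mu.\tag{6}$$

By Maurer and Pontil (2009, Theorem 10), $|\widehat\sigma_z-\operatorname{sd}V_0(z)|\le H\sqrt{2p/(n-1)}$ except with probability $2e^{-p}$. Therefore
$$\frac{\operatorname{sd}V_0}{\sqrt n}+\frac{H\sqrt p}n\le\omega\le\frac\sigma{\sqrt n}+f,\qquad f=\frac{\operatorname{sd}h_0}{\sqrt n}+\frac{5H\sqrt p}n.\tag{7}$$
By (6), $|f|_{\pi^*}\lesssim H^2\sqrt p/n$. We also have $b\le32\sqrt p\,\omega$ and $N/n\lesssim\iota^2$. So Lemmas A.2 and A.6 give
$$|b|_{\pi^*}\lesssim\alpha H,\qquad\beta\Phi(v)\lesssim\iota^5\Gamma_N+\iota^8\varepsilon_N.\tag{8}$$

### B.4 One round

For the batch of the proximal step, put $\xi=\gamma(\widehat P-P)V_0$, $e=\gamma(\widehat P-P)(W-V_0)$ and $h=W-V^*$. Subtract (3) from the Gibbs identity for $W$. For every policy $\mu$,
$$h=\mu(\xi+e-b+\gamma Ph)-\beta\mathrm{KL}(\mu\|\pi)-\beta\mathrm{KL}(\mu\|\pi^*)+2\beta\mathrm{KL}(\mu\|\pi^+).\tag{9}$$
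Sum (9) along $\mu=\pi^+$ and along $\mu=\pi^*$, and equate the results. With $d^+=d^{\pi^+}$, for any initial distribution,
$$\begin{aligned}\beta D(\pi^+\|\pi^*)+2\beta D(\pi^*\|\pi^+)={}&\beta D(\pi^*\|\pi)+\langle d^*,b-\xi\rangle+\langle d^+-d^*,e\rangle\\&+\big[\langle d^+,\xi-b\rangle-\beta D(\pi^+\|\pi)\big].\end{aligned}\tag{10}$$
Write $|f|_\circ=\max\{|f|_{\pi^+},|f|_{\pi^*}\}$ and $F=\beta\max_sD_s(\pi^*\|\pi)$. Define $F^+$ in the same way for $\pi^+$.

**Lemma B.4.** If $F\le H$, then
$$F^+\le F/2+C\alpha H,\qquad\Delta_{\pi^+}\le F+C\alpha H,\qquad|e|_\circ\lesssim\alpha(F+\alpha H).$$

*Proof.* For every realization of the batch, $W\le H$, and the choice $\mu=\pi^*$ gives $W\ge-H(\|b\|+H+F)$. So Lemma B.3 applies with $V=V_0$.

Let $Y=F+|\xi|_\circ+|e|_\circ+\alpha H$. The two sums of (9), together with (8), give $\|h\|\lesssim Y$. Equation (10) gives
$$\max\{\Delta_{\pi^+},2F^+\}\le F+C\alpha H+2|\xi|_\circ+2|e|_\circ.\tag{11}$$
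Using (9), apply Lemma A.2 to $h$ along $\pi^+$ and to $-h$ along $\pi^*$. With (6) and (11), this yields
$$|\operatorname{sd}h|_\circ+|\operatorname{sd}h_0|_\circ\lesssim\sqrt HY,\qquad|\sigma|_\circ\lesssim\sqrt H(H+Y).$$
Bernstein's inequality now gives $|\xi|_\circ\lesssim\alpha(H+Y)$, and Lemma B.3 gives $|e|_\circ\lesssim\alpha Y$. For small $\alpha$ it follows that $Y\lesssim F+\alpha H$. Substituting in (11) finishes the proof. ∎

*Proof of Theorem 1.* Initially $F\le H$, because $V^*\ge0$. By Lemma B.4 this bound persists. In the last $m/2$ rounds we have $F\lesssim\alpha H$ and $|e|_\circ\lesssim\alpha^2H$. The final policy has $\Delta_\pi\le H$, so it passes the test in step 3.

Consider one of these rounds. By (7) and Lemma B.2, Lemma B.1 applies conditionally to $x=\xi/\lambda$ with $\varrho=H/(n\lambda)$. By (4) and $\lambda\le\beta$, the bracket in (10) is at most $\lambda\log Z\le\lambda(Z-1)$. Lemmas A.3 and B.2 and (8) then give
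$$\tfrac78\beta D(\pi^+\|\pi^*)+2\beta D(\pi^*\|\pi^+)\le\tfrac32\beta D(\pi^*\|\pi)+A-\langle d^*,\xi\rangle+\lambda(Z-1),\tag{12}$$
where $A=C\iota^8(\Gamma_N+\varepsilon_N)$.

Let $\mathcal E_k$ be the event that all probabilistic statements hold through round $k$, and let $\pi_k$ be the policy after that round. Put $a_k=\mathbb E[\beta D(\pi^*\|\pi_k)\mathbf 1_{\mathcal E_k}]$.

Multiply (12) for round $k$ by $\mathbf 1_{\mathcal E_k}$ and take expectations. We have $\mathbb E\xi=0$, $\|\xi\|\le H$ and $\mathbb E[Z\mathbf 1_{\mathcal E_k}]\le1$. So the last two terms contribute at most $2H^2\Pr(\mathcal E_k^c)\le A$. Hence $a_k\le\frac34a_{k-1}+A$ for $k>m/2$.

Since $a_{m/2}\le H$, we get $a_{m-1}\lesssim A$. Equations (1) and (12) for the last round bound the expected loss on $\mathcal E_m$ by $CA$. The complement contributes at most $3H^2(HN)^{-2}\le3\varepsilon_N$. ∎

*Proof of Corollary 1.* Lemmas A.2 and A.6(ii) give $\Gamma_N\lesssim\sqrt{H^3/N}$. Without revisits, $R(\rho)=\langle d^*,\sigma^2\rangle\lesssim H^2$. Finally, $\varepsilon_N\le H^2/N$ and $\max\{\epsilon,H\beta\}\le H$. ∎

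## C Proof of Theorem 2

### C.1 Choosing the switching rates

For the process $M$ we identify pairs with states, and write $V$, $d$ and $G^u$ for its value, occupancy and Green function. Let $J=\lceil\log_2H\rceil$.

**Lemma C.1.** For every $v\ge0$ there is $w\ge1/H$ such that the numbers $a_s=\sum_t(G^w_{st})^2v_t$ satisfy
$$a_s\le1,\qquad\sum_sd(s)w_sa_s\ge\frac{\Phi(v)}{16(J+1)^2}.$$

*Proof.* Let $u=vg^u$. For $0\le k\le J$, put $q_k=2^k/H$ and $w^{(k)}=u+q_k$, with Green function $G^{(k)}$. Each of these vectors gives
$$a_s\le\sum_tG^u_{st}g^u_tv_t=(G^uu)_s\le1.$$

Fix $t$ with $d(t)>0$, and let $T_k=\sum_sd(s)w^{(k)}_s(G^{(k)}_{st})^2/d(t)$. Lemma A.1(i) gives
$$d(s)\ge d(t)G^0_{ts}/g^0_t\ge d(t)G^{(k)}_{ts}/g^{(k)}_t.$$
Also $q_k\sum_sG^{(k)}_{ts}\le1$. So for $k<J$, Cauchy–Schwarz and the resolvent identity give
$$g^{(k)}_tT_k\ge q_k\sum_sG^{(k)}_{ts}(G^{(k)}_{st})^2\ge\Big(q_k\sum_sG^{(k)}_{ts}G^{(k)}_{st}\Big)^2\ge\big(g^{(k)}_t-g^{(k+1)}_t\big)^2.$$
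For $k=J$ we have $w^{(J)}\ge1$, so the term $s=t$ gives $T_J\ge g_t^{(J)}/2$.

Lemma A.1(iii) gives $g^u_t\le2g_t^{(0)}$. Telescoping, $g^u_t/2\le\sum_k\sqrt{2g^u_tT_k}$. Hence $g^u_t\le8(J+1)\sum_kT_k$.

Multiply by $d(t)v_t$ and sum over $t$. The left side becomes $\langle d,u\rangle\ge\Phi(v)/2$. So one of the $J+1$ vectors $w^{(k)}$ satisfies the claim. ∎

### C.2 The two-copy family

Let $p=C_1\iota$ with $C_1$ large, and assume $N\ge Hp$. Call $s$ *active* if $\sigma_s\ge H\sqrt{p/N}$. For active $s$ put
$$v_s=\frac{\sigma_s^2}{\beta^2N},\qquad\chi_s(s')=\frac{V(s')-PV(s)}{\sigma_s}.$$
Set both to zero at the other states. Lemma A.6 gives
$$\Gamma\le\beta\Phi(v)+2p\,\varepsilon_N.\tag{13}$$
Take $w$ from Lemma C.1. Let $\eta=c_1/\sqrt{pN}$ with $c_1$ small, so that $|\eta\chi|\le c_1/p$.

For $\theta\in\{\pm1\}^{\mathcal S}$, the MDP $M_\theta$ has states $(s,i)$ and actions $j$, where $i,j\in\{\pm1\}$. The reward is $r(s)$. The next state is $(s',j)$ with probability
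$$P(s'|s)\big(1+j\theta_s\eta\chi_s(s')\big).$$
The reference policy draws $j$ uniformly with probability $w_s/(1+w_s)$, and otherwise sets $j=i$. Initially $s\sim\rho$ and $i$ is uniform.

Let $P_0$ be the kernel with $\theta=0$. Under $P_0$, the first coordinate follows $M$ for every policy. Each transition of $P_\theta$ has divergence at most $\eta^2$ from that of $P_0$, which proves property 1. Below, occupancies, divergences and norms refer to $P_0$ unless they carry the subscript $\theta$.

We have $\gamma(P_\theta-P_0)V=j\zeta_s$, where $\zeta_s=\theta_s\kappa\beta\sqrt{v_s}$ and $\kappa=\gamma c_1/\sqrt p$. For $x\in\mathbb R^{\mathcal S}$ define
$$\Lambda_\pi(x)=\langle d^\pi,jx\rangle,\qquad D_\pi=D(\pi\|\pi_{\rm ref}),\qquad\mathcal V(x)=\max_\pi\{\Lambda_\pi(x)-\beta D_\pi\}.$$
The function $\mathcal V$ is convex. It is nonnegative because $\Lambda_{\pi_{\rm ref}}=0$ by symmetry. From now on $\theta$ is uniformly distributed.

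**Lemma C.2 (gain from knowing $\theta$).** $\mathbb E\,\mathcal V(\zeta/2)\ge c\,\beta\Phi(v)/\iota^3$.

*Proof.* Put $y=G^w\zeta/2$ and $f=(1+w)y$. For the reward $j\zeta/2$, the reference policy has value $iy_s$ and $Q$-function $jf_s$. Apply the performance difference identity to $\pi\propto\pi_{\rm ref}e^{jf_s/\beta}$, and then concavity of the logarithm:
$$\mathcal V(\zeta/2)\ge\sum_{s,i}d^\pi(s,i)\big(\beta\log\mathbb E_{\rm ref}e^{jf_s/\beta}-iy_s\big)\ge\sum_sd(s)\frac{w_s}{1+w_s}\,\beta\log\cosh(f_s/\beta).$$
Each $f_s$ is a Rademacher sum with variance $\kappa^2\beta^2(1+w_s)^2a_s/4$. By the Paley–Zygmund inequality, $f_s^2$ is at least half of this with probability at least $1/12$. Moreover $\beta\log\cosh(f_s/\beta)\ge c\psi(|f_s|)$ and $\kappa,a_s\le1$. So
$$\mathbb E\,\beta\log\cosh(f_s/\beta)\ge c\kappa^2\beta(1+w_s)a_s.$$
Lemma C.1 finishes the proof. ∎

**Lemma C.3 (gain of a learner).** Every estimator satisfies
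$$\mathbb E\big[\Lambda_{\widehat\pi}(\zeta)-\tfrac\beta2D_{\widehat\pi}\big]\le\tfrac12\mathbb E\,\mathcal V(\zeta/2)+\varepsilon_N.$$

*Proof.* Let $\bar\zeta$ be the posterior mean of $\zeta$. By linearity of $\Lambda_\pi$, the left side is at most $\frac12\mathbb E\,\mathcal V(2\bar\zeta)$. The coordinates of $\bar\zeta$ are independent. They are also symmetric, since exchanging the samples for $j=1$ and $j=-1$ flips $\theta_s$.

The log-likelihood ratio for $\theta_s$ is a sum of $4N$ independent terms. Each has size $O(c_1/p)$, and mean and variance $O(\eta^2)$. For small $c_1$, Bernstein's inequality bounds the sum by $1/2$ in absolute value, except with probability $2e^{-p}$. In that case $|\bar\zeta_s|\le|\zeta_s|/4$.

Set to zero the coordinates that violate this last bound. This changes $\mathbb E\,\mathcal V(2\bar\zeta)$ by at most $CKH^2e^{-p}\le\varepsilon_N$. The coordinates of $2\bar\zeta$ are now independent, centred and bounded by $|\zeta_s|/2$. Replacing them one at a time by independent symmetric values $\pm|\zeta_s|/2$ can only increase the mean of a convex function. ∎

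**Lemma C.4 (linearization).** Let $h=V^*_\theta-V$ and $e=\gamma(P_\theta-P_0)h$. Under $P_0$, the reward $j\zeta+e$ has optimal value $h$ and optimal policy $\pi^*_\theta$. For every policy $\mu$,
$$|\operatorname{sd}h|_\mu\lesssim\eta H^2,\qquad|e|_\mu\lesssim H^2/N.$$

*Proof.* The first claim follows from $r+\gamma P_\theta V^*_\theta=V+j\zeta+e+\gamma P_0h$. Cauchy–Schwarz gives $|e|\le\eta\operatorname{sd}h$.

A function $f$ of $(s,j)$ satisfies $|f|_\mu\le2|f|_{\pi_{\rm ref}}$. To see this, bound $|f|$ by $|f(s,1)|+|f(s,-1)|$, whose expected sum does not depend on the policy, and use the symmetry of $\pi_{\rm ref}$.

Let $Y=|\zeta|_{\pi_{\rm ref}}+|e|_{\pi_{\rm ref}}$. Then $\|h\|\le2Y$ and $h\ge\pi_{\rm ref}(j\zeta+e+\gamma P_0h)$. Lemma A.2 for $-h$ gives $|\operatorname{sd}h|_{\pi_{\rm ref}}\le3\sqrt{2H}\,Y$. Since $\eta\sqrt H$ is small, $Y\le2|\zeta|_{\pi_{\rm ref}}\lesssim\eta H^{3/2}$. Both bounds follow. ∎

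**Lemma C.5 (change of kernel).** For every policy, every initial law and every $f\ge0$, each of $\langle d^\pi,f\rangle$ and $\langle d^\pi_\theta,f\rangle$ is at most twice the other plus $4\cdot2^{-p/2}H\|f\|$.

*Proof.* Let $\mathcal L$ be the likelihood ratio of the killed trajectory under $P_\theta$ and $P_0$. By (5) and $N\ge Hp$,
$$\mathbb E_0\mathcal L^{\pm p}\le\sum_{t\ge0}(1-\gamma)\gamma^t(1+3p^2\eta^2)^t\le2.$$
So $\Pr_0(\mathcal L<1/2)$ and $\mathbb E_0[\mathcal L^2\mathbf 1\{\mathcal L>2\}]$ are at most $8\cdot2^{-p}$. On these two events apply Cauchy–Schwarz, with $\mathbb E_0(\sum_{t\le\tau}f(z_t))^2\le2H^2\|f\|^2$. ∎

*Proof of Theorem 2(a).* We first prove property 3. Let $\pi_1$ maximize $\Lambda_\pi(\zeta)-2\beta D_\pi$. The maximum is $2\mathcal V(\zeta/2)$. Apply (1) to the problem of Lemma C.4, and bound its optimal value below by the value of $\pi_1$. Lemma A.3 compares both $\langle d^{\pi_1},e\rangle$ and $\langle d^{\widehat\pi},e\rangle$ with $\langle d^{\pi_{\rm ref}},e\rangle$. This gives
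$$\beta D(\widehat\pi\|\pi^*_\theta)\ge2\mathcal V(\zeta/2)-\big[\Lambda_{\widehat\pi}(\zeta)-\tfrac\beta2D_{\widehat\pi}\big]-C\varepsilon_N.$$
By Lemmas C.2 and C.3 and (13), the right side has mean at least $c\Gamma/\iota^3-C\varepsilon_N$.

The true loss is $\beta D_\theta(\widehat\pi\|\pi^*_\theta)$. Since $\pi^*_\theta\ge e^{-H/\beta}/(4H)$, we have $\beta\mathrm{KL}(\widehat\pi\|\pi^*_\theta)\le H+\beta\log(4H)$. By Lemma C.5, the true loss is at least half of $\beta D(\widehat\pi\|\pi^*_\theta)$, minus $\varepsilon_N$. This proves property 3.

For property 2, note that $\mathrm{Var}_{P_\theta}V^*_\theta\le4\sigma^2+4(\operatorname{sd}h)^2$. By subadditivity we may treat the two terms separately. Lemmas C.4, C.5 and A.6(ii) bound the contribution of the second by $C\varepsilon_N$.

For the first, let $v'=\sigma^2/(\beta^2N)$ and solve $u=v'g^u$ in $M$. Then $\beta u\le H$. The $u$-killed chains of $\pi^*_\theta$ under $P_\theta$ and $P_0$ have divergence at most $H\eta^2\le1/8$. A pair is visited no more often than its first coordinate $s$. So Lemma A.4 bounds the Green diagonal of $M_\theta$ by $8g^u_s$. By Lemmas C.5 and A.6(iii),
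$$\beta\Phi_\theta(v')\le9\beta\langle d^*_\theta,u\rangle\le18\beta\langle d,u\rangle+\varepsilon_N\le C\Gamma+\varepsilon_N.\qquad∎$$

### C.3 The stopping gadget

Let $\beta\le1/2$. The gadget has parameters $q$ and $U$. Its initial state $x$ has two actions and a uniform reference policy.

- *Stay* pays $3/4$. It moves to an absorbing zero-reward state $o$ with probability $q$, and otherwise returns to $x$.
- *Leave* pays $(U+\beta\log2)/H$ and moves to an absorbing state with that same reward.

Put $a=3/4-\beta\log2\in[1/4,3/4]$, $k=1/H+\gamma q$ and $\ell=\beta\log(eH)$. Always staying has value $A(q)=a/k$, and leaving at once has value $U$. Solving the Bellman equation for a policy that leaves with probability $y$ gives the value
$$(1-\vartheta)A(q)+\vartheta U+\frac{\beta\,\mathrm{ent}(y)}{y+(1-y)k},\qquad\vartheta=\frac y{y+(1-y)k},\tag{14}$$
where $\mathrm{ent}$ is the binary entropy. The last term lies in $[0,\ell]$, because $\mathrm{ent}(y)\le y\log(e/y)$ and the denominator is at least $\max\{y,1/H\}$. For fixed $y$, the weight $\vartheta$ is nonincreasing in $q$.

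Suppose that $U=A(q)+\Delta$ with $\Delta>0$. Then $V^*(x)\ge U$, so the optimal policy stays with probability $t=e^{(a-kV^*(x))/\beta}\le e^{-\Delta/(H\beta)}$. Only this action is noisy, and its variance is at most $qH^2$. Hence
$$\bar R\le qH^2\frac t{(1-t)^2}\le\frac{qH^4\beta^2}{\Delta^2}.\tag{15}$$

*Proof of Theorem 2(b).* Take $q\in\{0,1/(2N)\}$, and let $U$ be the midpoint of the two values $A(q)$. All rewards lie in $[0,1]$. The half-difference $\Delta$ of these values is at least $H^2/(64N)$, and $\Delta\ge4\ell$ in the stated range. The first instance has $\bar R=0$. The second has $\bar R\le C\beta^2N$ by (15).

By (14), any policy loses at least $\vartheta_0\Delta-\ell$ on the first instance and $(1-\vartheta_1)\Delta-\ell$ on the second, where $\vartheta_1\le\vartheta_0$. So its two losses sum to at least $\Delta/2$. With probability $(1-1/(2N))^N\ge1/2$, the second instance produces the same data as the first. One of the two risks is therefore at least $\Delta/8$. ∎

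## D Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* Use the stopping gadget with $q=1/H$, $\Delta=\sqrt{H^3/N}/150$ and $U=A(q)+\Delta$. In the stated range $\ell\le\Delta/256$, and all rewards lie in $[0,1]$. By (15), $\bar R\le C\beta^2N$.

Let $\bar V=V^*(x)\in[U,U+\ell]$. For part (b), add a chain $y_0,\dots,y_m$ of one-action states, with $m=\lceil H/8\rceil$. For $i<m$, the state $y_i$ pays $k\bar V\le1$, moves to $o$ with probability $q$, and otherwise moves to $y_{i+1}$. The state $y_m$ is absorbing with reward $\bar V/H$. Every $y_i$ has value $\bar V$, so all noisy pairs have the same variance.

Add also a state $x'$ with zero rewards and a uniform reference policy. Its two actions lead to $y_0$ and to an absorbing state of value $\bar V-\Delta/32$. Let $\rho$ be uniform on $\{x,x'\}$. The new states have $R\le mqH^2\le H^2$.

Adding a constant to all rewards does not change the returned policy. So we may assume that the penalty is one number $b$ at the noisy pairs and zero elsewhere.

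*Case $bH\le\Delta$.* This case includes the plug-in estimator, and so proves (a). By the Berry–Esseen theorem and $N\ge CH$, with probability at least $1/10$ the estimate at $x$ satisfies $\widehat q\le q-(2HN)^{-1/2}$. Then
$$A(\widehat q)-A(q)\ge a\gamma(q-\widehat q)H^2/4\ge3\Delta.$$
So the penalized empirical value of always staying is at least $U+\Delta$. By (14) in the empirical model, the returned policy has $\widehat\vartheta\le\ell/\Delta\le1/4$. Its true weight $\vartheta$ is no larger. Its loss at $x$ is therefore at least $3\Delta/4-\ell\ge\Delta/2$.

*Case $bH>\Delta$.* Let $\Pi_i=\gamma^i\prod_{j<i}(1-\widehat q_j)$, where $\widehat q_j$ is the estimate at $y_j$. The penalized empirical value of $y_0$ is
$$\bar V+\gamma\bar V\sum_{i<m}\Pi_i(q-\widehat q_i)-b\sum_{i<m}\Pi_i.$$
The middle term is a sum of martingale differences, with variance at most $H^2/N$. With probability at least $3/4$ it is at most $2H/\sqrt N$, which is at most $\Delta/64$ because $H\ge C$.

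By Markov's inequality, with probability at least $3/4$ we have $\sum_{j<m-1}\widehat q_j\le1/2$. Then $\Pi_i\ge3/8$ for all $i<m$, and the total penalty is at least $3\Delta/64$.

When both events occur, the returned policy gives the worse action at $x'$ probability at least $1/2$. Its loss there is at least $\gamma\Delta/64-\beta\log2\ge\Delta/256$. ∎

*Proof of Proposition 1.* Use the notation of Section B.3 with a single batch, so that $n=N$. Put $\xi=\gamma(\widehat P-P)V^*$, $e=\gamma(\widehat P-P)h_0$ and $D=D(\widehat\pi\|\pi^*)$. Under $P$, the policy $\widehat\pi$ is optimal for the reward $r+\xi+e$. Hence
$$\beta D\le\langle d^{\widehat\pi}-d^*,\xi+e\rangle.$$
Since $\Delta_{\widehat\pi}\lesssim\alpha H$, Lemma B.3 and (6) give $|e|_{\widehat\pi},|e|_{\pi^*}\lesssim\alpha^2H$. By Lemma A.3, $e$ contributes at most $\beta D/8+Cp^2\varepsilon_N$.

Apply Lemma B.1 with $\pi=\pi^*$, $x=4\xi/\beta$ and
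$$u=\frac{256p}{\beta^2}\Big(\frac{\sigma^2}N+\frac{pH^2}{N^2}\Big)g^{*,0}.$$
Lemma A.2 and the assumption on $N$ give $|u|_{\pi^*}\le1/2$. By the Markov property (Khasminskii's argument),
$$\mathbb E^{\pi^*}\Big(\sum_{t\le\tau}u(z_t)\Big)^k\le k!\,2^{1-k}\langle d^*,u\rangle\qquad(k\ge1).$$
So (4) gives $\langle d^{\widehat\pi},u\rangle\le D+2\langle d^*,u\rangle$. A second application of (4), to $x-2u$, yields
$$\langle d^{\widehat\pi},\xi\rangle\le\tfrac34\beta D+\beta\langle d^*,u\rangle+\tfrac\beta4(Z-1).$$
Therefore
$$\tfrac18\beta D\le Cp\frac{R(\rho)}{\beta N}+Cp^2\varepsilon_N-\langle d^*,\xi\rangle+\tfrac\beta4(Z-1).$$
The plug-in policy always has $\beta\mathrm{KL}(\widehat\pi\|\pi_{\rm ref})\le H$, so its loss never exceeds $H+H^2$. Taking expectations as in the proof of Theorem 1 gives the claim. ∎
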